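# Polylogarithmic convergence of an exchange algorithm for functions whose $n$th derivative has one sign

Claude

*Autonomous unpublished manuscript*

Let $f$ be continuous on $[-1,1]$, and let $h^*$ be the least maximum error attainable by a polynomial with $n$ coefficients. Curtis and Powell (1966) showed that optimizing the points of a reference one at a time is ultimately quadratically convergent. Their result does not say how much work precedes the fast convergence, or how that work grows with $n$. We bound it for a continuation form of the method, in which the level of the error is prescribed and is lowered in adaptive steps. We assume that $n\ge5$, that $f^{(n)}$ is continuous and non-zero in $(-1,1)$, and that arithmetic and one-dimensional searches are exact. Starting from Chebyshev points, the algorithm reaches a maximum error of at most $(1+\varepsilon)h^*$ in
$$O\big((\log^2 n+\log(1/\varepsilon))\log\log(n/\varepsilon)\big)$$
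sweeps through the reference. The constant is absolute, so the bound does not depend on $f$, however singular $f$ may be at the end-points. The proof shows that the error functions to be followed form a path of length $O(\log n)$, and that each attracts the iteration from a distance of order $1/\log n$ along that path.

## 1. Introduction

The main result is Theorem 7. Sections 2 to 4 describe the algorithm and the hypotheses, and Section 5 contains the proofs. Section 6 compares the results with earlier work and states their limits.

## 2. Notation

We put $m=n-1$, and $p$ and $q$ always denote polynomials of degree at most $m$. Further $L^*=1/h^*$ and $s_i=(-1)^{n-i}$, and square brackets denote divided differences. The extrema of the Chebyshev polynomial $T_m$ are $\xi_j=-\cos(j\pi/m)$, $0\le j\le m$, and we define
$$d_j=\xi_j-\xi_{j-1},\qquad \rho_{ij}=\rho_{ji}=\xi_j-\xi_{i-1}\qquad(1\le i\le j\le m).\tag{1}$$

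A *reference* $X$ consists of $n$ points $-1=x_0<x_1<\dots<x_m\le1$. The customary further point is $x_n=1$, but no equation is imposed there until Theorem 8. We write
$$\pi_X(x)=\prod_{i=1}^m(x-x_i),\qquad \omega_X(x)=(1+x)\pi_X(x),\qquad P_j(X)=|\pi_X'(x_j)|.$$
The sign of $\omega_X'(x_i)$ is $-s_i$. We let $N_j(X)$ be the set of points of $[-1,1]$ to which $x_j$ is the nearest of $x_1,\dots,x_m$. A reference is *regular* if
$$|x_j-\xi_j|\le2d_j\quad(1\le j\le m),\qquad x_j-x_{j-1}\ge d_j/8\quad(2\le j\le m).\tag{2}$$
This allows $1+x_1$ and $1-x_m$ to be arbitrarily small.

The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$.

## 3. The basis of the algorithm

Given a reference and a number $L\ge0$, there is just one function $u_{X,L}=Lf-p$ satisfying
$$u_{X,L}(x_i)=s_i,\qquad i=0,1,\dots,m.\tag{3}$$
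For $L>0$, the approximation $p/L$ has errors $\pm1/L$ on the reference. The coefficient of $x^m$ in $p$ is
$$W(X,L)=Lf[X]+\sum_{i=0}^m\frac1{|\omega_X'(x_i)|}.\tag{4}$$
The levelled error $\eta$ studied by Curtis and Powell is the quotient of this divided difference and this sum, formed on $n+1$ points.

Let $v=Lf-q$, and let $a$ be the coefficient of $x^m$ in $q$. Since $a=q[X]$,
$$W(X,L)-a=\sum_{i=0}^m\frac{1-s_iv(x_i)}{|\omega_X'(x_i)|}.\tag{5}$$
Thus $W\ge a$ whenever $|v|\le1$, and minimizing $W$ is the counterpart, at a prescribed level, of maximizing $\eta$.

A *sweep* replaces $x_m,x_{m-1},\dots,x_1$, in this order, each by a point that minimizes $W$ while the others are held fixed. The minimum exists because $W\to\infty$ when two points coalesce. By (5), the new $x_j$ maximizes
$$\frac{s_ju_{X,L}(y)-1}{\prod_{i\ne j}|y-x_i|}$$
for $y$ between its neighbours, the value $y=1$ being allowed when $j=m$. Each exchange is therefore one search of the current error function.

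The algorithm is as follows. Let $0<\varepsilon\le\frac12$ and $\tau=\varepsilon n^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. Let $\eta_0$ be the levelled error of $f$ on the $n+1$ extrema of $T_n$. Initially $L=0$, $X=(\xi_0,\dots,\xi_m)$ and $\Delta=1/\eta_0$.

A *trial* applies $\lceil\log_2\log_2(n^2/\tau)\rceil$ sweeps with parameter $L+\Delta$, starting from $X$. It succeeds if the resulting reference $Y$ is regular and
$$|u_{Y,L+\Delta}(x)|\le1+\tau(1+x),\qquad-1\le x\le1.\tag{6}$$
After a success, $(X,L,\Delta)$ is replaced by $(Y,L+\Delta,2\Delta)$. After a failure, $\Delta$ is halved. The current approximation is the polynomial $p/L$ of the latest success.

## 4. Assumptions and estimates used in proving the theorems

We assume throughout that $n\ge5$, that $f$ is continuous on $[-1,1]$, and that $f^{(n)}$ is continuous and positive on $(-1,1)$. If it is negative, the algorithm is applied to $-f$. Arithmetic and one-dimensional searches are exact.

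All divided differences of $f$ of order $n$ are then positive, so those of order $m$ increase with each argument. Hence, for any set $R$ of $m$ points,
$$(x-t)f[t,x,R]=f[x,R]-f[t,R]\quad\text{increases with }x.\tag{7}$$

With $\bar\jmath=\min(j,n-j)$, the definitions (1) give
$$d_j\asymp\bar\jmath/n^2,\qquad d_{j\pm1}\le3d_j,\qquad\rho_{1j}\asymp j^2/n^2,\qquad\rho_{jm}\asymp(n-j)^2/n^2.\tag{8}$$
The sequence $d_j$ is concave, so $\rho_{ij}\ge\frac12(|i-j|+1)(d_i+d_j)$. Therefore
$$\sum_i\frac{d_i+d_j}{\rho_{ij}}\lesssim\log n,\qquad\sum_i\frac{d_i+d_j}{\rho_{ij}^2}\lesssim\frac1{d_j}.\tag{9}$$
Because $\rho_{jk}\le\rho_{ji}+\rho_{ik}$, it follows that
$$\sum_i\frac{d_i}{\rho_{ji}\rho_{ik}}\le\frac1{\rho_{jk}}\sum_i\Big(\frac{d_i}{\rho_{ik}}+\frac{d_i}{\rho_{ji}}\Big)\lesssim\frac{\log n}{\rho_{jk}}.\tag{10}$$

A regular reference has $|x_i-x_j|\asymp\rho_{ij}$ for distinct $i,j\ge1$. It also has $1+x_j\lesssim\rho_{1j}$, with $\asymp$ when $j\ge2$. We need three facts about regular references $X$ and $Y$.

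**(a)** On $[x_{j-1},x_{j+1}]$ we have $|\pi_X(y)|\lesssim P_j(X)|y-x_j|$, with $\asymp$ on $N_j(X)$. In particular $P_j(X)\asymp P_{j+1}(X)$.

To see this, let $i\ge1$ and $|i-j|\ge2$. Then $1/(y-x_i)$ differs from $1/(\xi_j-\xi_i)$ by $O((d_i+d_j)/\rho_{ij}^2)$. The sum of $1/(\xi_j-\xi_i)$ over $0\le i\le m$, $i\ne j$, is $-\xi_j/(2-2\xi_j^2)$ for $j<m$, and $(2m^2+1)/6$ for $j=m$. This sum, and its terms with $i=0$ or $j\pm1$, are $O(1/d_j)$. By (9), the product of the factors of $\pi_X$ with $|i-j|\ge2$ has logarithmic derivative $O(1/d_j)$ on the interval, which proves (a).

**(b)** If $|x_j-y_j|\le d_j/\log n$ for all $j<m$, then $P_j(X)\asymp P_j(Y)$ for all $j$.

For $j<m$ we compare the products factor by factor and use (9), the factor with $i=m$ changing by a bounded ratio. The case $j=m$ follows from (a).

**(c)** Without any hypothesis of closeness, $P_i(X)\le n^CP_j(Y)$ for all $i,j$.

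Indeed, the same comparison gives $|\log(P_j(X)/P_j(\xi))|\lesssim\log n$, and the numbers $(1+\xi_j)P_j(\xi)$ agree to within a factor of two.

## 5. The theorems

### Theorem 1

*For $0\le L\le L^*$ there is exactly one function $u_L=Lf-p$ that satisfies $|u_L|\le1$ and takes the values $s_i$ on some reference. This reference $X=X(L)$ is unique, and both $u_L$ and $X(L)$ are continuous in $L$. In $(-1,1)$,*
$$u_L'=\pi_XG,\qquad G>0,\qquad(x-x_1)G\ \text{ and }\ (x-x_m)G\ \text{ are non-decreasing}.\tag{11}$$

*Proof.* For $L=0$ take $u_0=-T_m$. For $L>0$, the derivative of any function $Lf-p$ has at most $m$ zeros in $(-1,1)$. If it has $m$ zeros, it is positive to the right of the last one.

For $L=L^*$ take the scaled minimax error. Its $n+1$ alternation points must include $\pm1$, and its value at $1$ is $+1$. We omit that point.

For $0<L<L^*$, maximize the coefficient of $x^m$ in $p$ subject to $|u|\le1$, where $u=Lf-p$. The constraints can be satisfied strictly. By the multiplier rule and Carathéodory's theorem, this coefficient is therefore a positive combination of at most $n$ functionals $p\mapsto-u(x_i)p(x_i)$, with $|u(x_i)|=1$. Fewer than $n$ points are impossible, because a monic polynomial of degree $m$ could vanish on them. The combination is thus the divided difference, and so $u(x_i)=s_i$. If $x_0>-1$, then $x_0,\dots,x_{m-1}$ are $m$ zeros of $u'$, and $u$ increases beyond $x_{m-1}$. This contradicts $u(x_{m-1})=1$, so $x_0=-1$.

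By (5), a function with the stated properties maximizes the coefficient, and every maximizer agrees with it on its reference. Hence it is unique.

If $x_m<1$, then $G(x)=u'[x_1,\dots,x_m,x]>0$. Moreover $(x-x_k)G$ is the same divided difference with $x_k$ omitted, and so it increases.

If $x_m=1$, then $(x-1)G=u'[x_1,\dots,x_{m-1},x]$ is a negative constant when $L=0$, and is strictly increasing otherwise. It is negative in both cases, since $u$ has a minimum at $1$. Thus $G>0$, and $u'$ has a finite limit $u'(1)\le0$. It follows that
$$(x-x_1)G=u'[x_2,\dots,x_m,x]+A/(1-x)$$
with $A\ge0$, which completes (11).

By (11), $u_L$ is strictly monotone between consecutive points $x_0,\dots,x_n$, so the reference is unique. Continuity follows from compactness and uniqueness. ∎

### Theorem 2

*Let $0\le L<L^+\le L^*$, $X=X(L)$ and $X^+=X(L^+)$. There is a reference $Z$ such that*
$$z:=u_{L^+}-u_L=\omega_Zg,\qquad g(x)=(L^+-L)f[Z,x],\tag{12}$$
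$$\xi_{j-1}\le x_j^+\le z_j\le x_j\le\xi_j\qquad(1\le j\le m).\tag{13}$$
*Further, every $X(L)$ with $0\le L\le L^*$ satisfies*
$$x_j-x_{j-1}\ge d_j/4\quad(2\le j\le m),\qquad1+x_1\ge(1-L/L^*)/m^2.\tag{14}$$

*Proof.* We have $z(-1)=0$ and $s_jz(x_j)\le0\le s_jz(x_j^+)$. So $z$ has a zero $z_j$ in the closed interval between $x_j$ and $x_j^+$. If $L^+-L$ is small, these intervals are disjoint, and (12) follows. Near $z_j$ the sign of $z$ is that of $-s_j(x-z_j)$, whence $x_j^+\le z_j\le x_j$. By uniform continuity each $x_j(L)$ is non-increasing on $[0,L^*]$. In particular $x_j\le\xi_j$.

Now let $L>0$. Transplant $T_m$ to a subinterval of $[-1,1]$, and call its extrema $a_0<\dots<a_m$. We claim that no interval $(a_k,a_{k+1})$ contains both $x_j$ and $x_{j+1}$, where $j<m$. Otherwise, choose the sign of the transplanted polynomial $T$ so that $T(a_k)=s_j$. Then $u_L-T$ alternates weakly in sign on the $n+2$ points
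$$a_0,\dots,a_k,\ x_j,\ x_{j+1},\ a_{k+1},\dots,a_m.$$
One of its divided differences of order $n$ is then non-positive, which is impossible.

Apply the claim on $[a_0,1]$, letting $a_0\downarrow-1$ through values for which no $x_j$ equals an $a_k$ with $k<m$. This gives $x_j\ge\xi_{j-1}$. The intervals $[x_j^+,x_j]$ therefore never overlap, and a common end-point of two of them is not a zero of $z$. Hence (12) and (13) hold for all $L<L^+$.

Next apply the claim on $[-1,a_m]$, with $a_{j-1}$ just to the left of $x_{j-1}$. In the limit,
$$\frac{1+x_{j-1}}{1+x_j}\le\frac{1+\xi_{j-1}}{1+\xi_j}.$$
Therefore $x_j-x_{j-1}\ge d_j(1+\xi_{j-1})/(1+\xi_j)\ge d_j/4$. For $L=0$ this bound is trivial.

Finally, $u_L-(L/L^*)u_{L^*}$ is a polynomial bounded by $2$. It changes by at least $2-2L/L^*$ between $-1$ and $x_1$, so Markov's inequality completes (14). ∎

Thus $X(L)$ is regular. We put $\delta_j(y)=1-s_ju_L(y)\ge0$.

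### Theorem 3

*For $X=X(L)$,*
$$\delta_j(y)\gtrsim(y-x_j)^2/d_j^2\qquad(x_{j-1}\le y\le x_{j+1},\ 1\le j\le m),\tag{15}$$
$$P_j(X)\,G(x_j)\,d_j^2\asymp1\qquad(2\le j\le m-1).\tag{16}$$

*Proof.* By (a), $|u_L'(y)|\asymp P_j|y-x_j|G(y)$ on $N_j$. For $2\le j\le m-1$ we have $y-x_1\asymp\rho_{1j}$ and $x_m-y\asymp\rho_{jm}$ there, so (11) gives $G(y)\asymp G(x_j)$. Since $m\ge4$, each such $x_j$ has a neighbour among $x_2,\dots,x_{m-1}$. The integral of $|u_L'|$ between the two points is $2$, which proves (16).

By (11) again, $G\gtrsim G(x_2)$ on $N_1$ and $G\gtrsim G(x_{m-1})$ on $N_m$. Hence $|u_L'(y)|\gtrsim|y-x_j|/d_j^2$ on every $N_j$. Integration gives (15) on $N_j$, and monotonicity extends it to the whole interval. ∎

We call a reference $Y$ *near* $X=X(L)$ if $|y_j-x_j|\le d_j/(100\log n)$ for all $j<m$. Its error is measured by the quantities
$$b_i=\frac{\delta_i(y_i)}{(1+y_i)P_i(X)},\quad B_j=\sum_{i=1}^{m-1}\frac{b_i}{\rho_{ij}},\quad t_j(X)=d_j\rho_{1j}P_j(X),\quad\theta_L(Y)=\max_{1\le j\le m}t_j(X)B_j.\tag{17}$$
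Neither nearness nor $\theta_L$ involves $y_m$, since a sweep begins by replacing that point.

### Theorem 4

*There is an absolute constant $C_1$ with the following property. Let $0\le L\le L^*$, let $Y$ be near $X(L)$, and suppose that $\Theta=C_1\theta_L(Y)\log n\le1$. Then one sweep produces a regular reference $Y'$, near $X(L)$, with*
$$C_1\theta_L(Y')\log n\le\Theta^2,\qquad|u_{Y',L}(x)-u_L(x)|\le n^2\Theta^2(1+x).\tag{18}$$

*Proof.* Let $\theta$ and $B_j$ keep their values from the start of the sweep. Consider the moment at which the $j$th point is moved, and let $y_i$ and $b_i$ denote current values. We assume inductively that every other point is within $d_i/(100\log n)$ of $x_i$, and that
$$\sum_{1\le i\le m,\ i\ne j}b_i/\rho_{ij}\le2B_j.\tag{19}$$
Both statements hold for $j=m$.

Let $Y^\circ$ be the current reference with $y_j$ replaced by $x_j$. It is regular, and by (b),
$$\alpha_i:=\delta_i(y_i)/|\omega_{Y^\circ}'(y_i)|\asymp b_i.$$
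If the $j$th point is placed at $y$, then (5), with $v=u_L$, shows that $W$ exceeds $W(X,L)$ by
$$\frac{\delta_j(y)}{\prod_{0\le i\le m,\ i\ne j}|y-y_i|}+\sum_{i\ne0,j}\alpha_i\frac{|y_i-x_j|}{|y_i-y|}.$$
Let $y$ be the minimizer, and let $b_j'$ be the corresponding value of $b_j$. The displayed expression is at most its value $\sum\alpha_i$ at $x_j$. Its first term is $\gtrsim b_j'$, by (a) and (b). The inequality $1-1/r\le r-1$ therefore gives
$$b_j'\lesssim|y-x_j|\sum_{i\ne0,j}\frac{\alpha_i}{|y_i-x_j|}\lesssim|y-x_j|B_j.\tag{20}$$

The bound (15) applies to $y$ even if $y$ lies just outside $[x_{j-1},x_{j+1}]$. For (19) gives $\delta_{j\pm1}(y_{j\pm1})\lesssim\theta$ for the movable neighbours, and so $\delta_j\ge1$ between $x_{j\pm1}$ and $y_{j\pm1}$ when $C_1$ is large. Hence $b_j'\gtrsim(y-x_j)^2/(d_jt_j)$. Together with (20), this yields
$$|y-x_j|\lesssim\theta d_j,\qquad b_j'\lesssim\theta d_jB_j.$$
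Summing over the points moved so far, and using (10), we find for every $k$ that
$$\sum_i\frac{b_i'}{\rho_{ik}}\lesssim\theta\sum_i\frac{d_iB_i}{\rho_{ik}}\lesssim\theta B_k\log n.\tag{21}$$
For large $C_1$ these estimates maintain both inductive hypotheses. At the end of the sweep they give regularity, nearness and the first part of (18).

The polynomial $u_{Y',L}-u_L$ vanishes at $-1$ and equals $s_i\delta_i(y_i')$ at $y_i'$. By Lagrange's formula, (a), (b) and (21), its modulus on $N_j(Y')$ is
$$\lesssim(1+x)\,d_jP_j\sum_{i=1}^m\frac{b_i'}{\rho_{ij}}\lesssim(1+x)\frac{\theta^2\log n}{\rho_{1j}}.$$
Since $\rho_{1j}\gtrsim n^{-2}$, the second part of (18) follows. ∎

From now on $\|z\|$ denotes the maximum of $|z|$ on $[\xi_1,\xi_{m-1}]$.

### Theorem 5

*In the notation of Theorem 2, suppose that $\|z\|\le c/\log n$, where $c$ is a sufficiently small absolute constant. Then $x_j-x_j^+\lesssim\|z\|d_j$ for $j<m$, and every $Y$ near $X(L)$ satisfies*
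$$\theta_{L^+}(Y)\lesssim\theta_L(Y)+\|z\|.\tag{22}$$

*Proof.* Applying (15) at $L^+$ gives
$$(x_j-x_j^+)^2/d_j^2\lesssim|z(x_j)|.\tag{23}$$
For $2\le j\le m-1$ the right-hand side is at most $\|z\|$. With (13) and (14), this shows that $Z$ is regular, and that $x_j\in N_j(Z)$ for these $j$.

Put $\gamma_j=g(z_j)$ for $2\le j\le m-1$, and put $\gamma_1=\gamma_2$ and $\gamma_m=\gamma_{m-1}$. By (7), $(1+x)g$ increases and $(z_m-x)g$ decreases. Hence, for $2\le j\le m-1$, we have $g\asymp\gamma_j$ on $N_j(Z)$, and there
$$|z(x)|\asymp t_j(Z)\,\gamma_j\,|x-z_j|/d_j.\tag{24}$$
The first monotonicity gives the upper bound in (24) for $j=1$, throughout $[-1,z_2]$. The second gives $|z|\lesssim t_m(Z)\gamma_m$ on $[z_{m-1},z_m]$. Since $\xi_1\le z_2<z_{m-1}\le\xi_{m-1}\le z_m$, it follows that
$$\|z\|\asymp\max_jt_j(Z)\gamma_j.\tag{25}$$
Substituting (24) and (25) in (23) proves the first assertion. Fact (b) then shows that $t_j(X)\asymp t_j(Z)\asymp t_j(X^+)$.

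The change in $\delta_i(y_i)$ from $L$ to $L^+$ is $-s_iz(y_i)$, which has the sign of $y_i-z_i$. The new value of $b_i$ therefore satisfies
$$b_i^+\lesssim b_i+\max(y_i-z_i,0)\,g(y_i).$$
For $2\le i<m$ the last term is $\lesssim d_i\gamma_i/\log n$. For $i=1$ it is at most $(1+y_1)g(y_1)\lesssim d_1\gamma_1$.

The two monotonicities also give $\gamma_i\lesssim\gamma_j\rho_{1j}/\rho_{1i}$ for $i\le j$, and $\gamma_i\lesssim\gamma_j\rho_{jm}/\rho_{im}$ for $i\ge j$. By the triangle inequality for $\rho$,
$$\frac{\gamma_i}{\rho_{ij}}\lesssim\gamma_j\Big(\frac1{\rho_{ij}}+\frac1{\rho_{1i}}+\frac1{\rho_{im}}\Big).$$
Now (9) gives $B_j^+\lesssim B_j+\gamma_j$, and (25) gives (22). ∎

### Theorem 6

*For any $0\le L_0<L_1<\dots<L_K\le L^*$,*
$$\sum_k\|u_{L_{k+1}}-u_{L_k}\|\lesssim\log n.\tag{26}$$

*Proof.* By refining the partition, we may suppose that Theorem 5 applies to every increment $z$. Choose $j$ in the range $2\le j\le m-1$ with $t_j\gamma_j\asymp\|z\|$. Consider the indices $i$ in that range with $|i-j|\le\bar\jmath/2$, of which there are $\gtrsim\bar\jmath$.

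By (8), the numbers $d_i$, $\rho_{1i}$ and $\rho_{im}$ are comparable with their values at $j$. Hence $\gamma_i\asymp\gamma_j$, and (11) gives $G(x_i)\asymp G(x_j)$. It follows from (16) that $t_i\asymp t_j$. By (24), each $N_i(Z)$ then contributes $\gtrsim\|z\|/\bar\jmath$ to the integral below, so that
$$\|z\|\lesssim\int_{-1}^1\frac{|z(x)|\,dx}{1-x^2+n^{-2}}.\tag{27}$$

Fix $x\in(\xi_{i-1},\xi_i)$, for any $i$. By (12) and (13), the sign of $z(x)$ depends only on the side of $x$ on which $z_i$ lies. The point $z_i$ never moves to the right from one increment to the next. Thus the sequence $u_{L_k}(x)$ has at most two monotone pieces. It lies in $[-1,1]$, so its total variation is at most $4$. Summing (27) proves (26). ∎

### Theorem 7

*Under the assumptions of Section 4, the algorithm of Section 3 has an approximation with maximum error at most $(1+\varepsilon)h^*$ after $O(\log^2n+\log(1/\varepsilon))$ trials, and at all later times. The number of sweeps required is*
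$$O\big((\log^2n+\log(1/\varepsilon))\log\log(n/\varepsilon)\big).\tag{28}$$
*The constants are absolute.*

*Proof.* By (6), the current error is at most $(1+2\tau)/L$. Since $L$ never decreases, it suffices to count the trials that start with $L<(1-\varepsilon/2)L^*$. We write $\Lambda=\log(n/\varepsilon)$.

*The initial step.* Let $V$ be the set of extrema of $T_n$. Then $f[V]=2^{n-1}\eta_0$, and the error function levelled on $V$ is
$$\eta_0T_n(x)+\frac{(x^2-1)T_n'(x)}{n2^{n-1}}f[V,x].$$
The numbers $f[V]+(x\mp1)f[V,x]$ are divided differences of order $n$, and so are positive. Thus $(1-x^2)|f[V,x]|\le2f[V]$, and $\eta_0\le h^*\le(2n+1)\eta_0$. Initially, therefore, $L^*\le\Delta\le(2n+1)L^*$.

*Accepted references are accurate.* Let $Y$ be accepted at $L\le L^*$, and let $X=X(L)$. Use (5) on $Y$ with $v=u_L$, and on $X$ with $v=u_{Y,L}$. By (6),
$$\sum_{i=1}^m\frac{\delta_i(y_i)}{(1+y_i)P_i(Y)}=W(Y,L)-W(X,L)\le\tau\sum_{i=1}^m\frac1{P_i(X)}.$$
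Fact (c) now gives $\delta_i(y_i)\le n^C\tau(1+y_i)$. In particular $u_L(y_i)$ has the sign $s_i$. The function $u_L$ has at most $n+1$ intervals of constant sign, so $y_i$ lies in the same one as $x_i$. Hence (15) applies, and
$$\theta_L(Y)\le n^C\tau,\qquad|y_i-x_i|\le n^C\tau^{1/2}d_i.\tag{29}$$
The initial reference also satisfies (29). The constant $C$ here does not depend on $C_0$.

*Steps that must succeed.* Let $\kappa=c/\log n$, with $c$ small. Starting from $L_0=0$, let $L_{k+1}$ be the first value of $L>L_k$ at which $\|u_L-u_{L_k}\|=\kappa$. Terminate the sequence at $L_K=(1-\varepsilon/4)L^*$, so that the last interval may be incomplete. Theorem 6 gives $K\lesssim\log^2n$.

For $L_k\le L<L_{k+1}$, put $\lambda=L_{\min(k+2,K)}-L$. If $\Delta\le\lambda$, then $\|u_{L+\Delta}-u_L\|\le3\kappa$. By (29) and Theorem 5, the starting reference then satisfies the hypotheses of Theorem 4 at $L+\Delta$ with $\Theta\le\frac12$, provided that $c$ is small and $C_0$ is large. After $r$ sweeps, the error function is within $n^22^{-2^r}(1+x)$ of $u_{L+\Delta}$. Therefore every trial with $\Delta\le\lambda$ succeeds.

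*Lengths of the intervals.* For $k\le K-2$, let $l_k=L_{k+1}-L_k$, and let $Z_k$ be the reference in (12). By (25),
$$\kappa\asymp l_k\max_{2\le j\le m-1}t_j(Z_k)\,f[Z_k,\mu_j],\tag{30}$$
where $\mu_j$ may be any point of $N_j(Z_k)$.

Take $\mu_j$ to be an end-point of $N_j(Z_k)$, and replace $f$ in the divided difference by the minimax error function. Facts (a) and (c) give
$$t_j(Z_k)f[Z_k,\mu_j]\le n^Ch^*/(1+z_1).$$
Since $1+z_1\ge\varepsilon/(4m^2)$ by (13) and (14), we obtain
$$n^{-C}\varepsilon L^*\le l_k\le L^*.\tag{31}$$

Next let $\Pi(Z)=\prod_{i\ge1}(1+z_i)$. Applying (7), with $t=-1$, to one point at a time gives
$$\Pi(Z_{k+1})f[Z_{k+1},x]\le\Pi(Z_k)f[Z_k,x].$$
By Theorem 5, the same points $\mu_j=x_j(L_{k+1})$ may be used in (30) for $k$ and for $k+1$, and the corresponding numbers $t_j$ are comparable. Hence
$$l_k/l_{k+1}\lesssim\Pi(Z_k)/\Pi(Z_{k+1}).$$
The ratios on the right are at least one. By (13) and (14), their product is at most $2/(1+x_1(L_K))\le8m^2/\var\epsilon$, that is, at most $8m^2/\varepsilon$. So the positive parts of the numbers $\log(l_k/l_{k+1})$ have sum $O(K+\Lambda)$. Their signed sum is $O(\Lambda)$, by (31), and therefore
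$$\sum_{k\le K-3}|\log(l_{k+1}/l_k)|\lesssim K+\Lambda.\tag{32}$$

*Counting the trials.* In the trials under consideration, $\lambda\ge l_{k+1}$ if $k\le K-3$, and $\lambda\ge\varepsilon L^*/4$ otherwise. Thus $\Delta$ stays between $n^{-C}\varepsilon L^*$ and $(2n+1)L^*$. The failures therefore outnumber the successes by at most $O(\Lambda)$.

Call a trial *short* if $\Delta\le\lambda/2$, and *long* otherwise. A long success either leaves the current interval or at least halves $\lambda$. So at most $1+\log_2(1+l_k/l_{k+1})$ long successes start in an interval with $k\le K-3$, and $O(\Lambda)$ start in the last two intervals. By (32), there are $O(K+\Lambda)$ in all.

The first trial is long, and so is every trial that follows a failure. Each maximal run of short trials therefore follows a long success, which starts in interval $k$, say. The run begins with a step exceeding the previous $\lambda$, so it begins in a later interval. Let its last trial start in interval $k'>k$. The ranges $(k,k']$ belonging to different runs are disjoint.

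If $k'\le K-3$, the step is doubled repeatedly from more than $l_{k+1}$ to at most $\max(l_{k'},l_{k'+1})$. The length of the run is then at most
$$1+\sum_{i=k+1}^{k'}|\log_2(l_{i+1}/l_i)|.$$
At most two runs have $k'>K-3$, and each of these has length $O(\Lambda)$. By (32), the total number of trials is
$$O(K+\Lambda)=O(\log^2n+\log(1/\varepsilon)).$$
Each trial uses $O(\log\log(n/\varepsilon))$ sweeps, which proves (28). ∎

The last theorem shows when the ordinary Remez iteration can take over. That iteration levels the error on the $n+1$ points consisting of $\pm1$ and the turning points of the current error.

### Theorem 8

*Let $X=X(L^*)$, $\beta=\min(1+x_1,1-x_m)$ and $M=n/\beta$. There is an absolute constant $C_2$ such that, if $p$ has maximum error at most $(1+\varepsilon)h^*$ and $\varepsilon\le M^{-C_2}$, then one ordinary iteration gives a maximum error at most $(1+M^{C_2}\varepsilon^2)h^*$.*

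*Consequently, after $O((\log^2n+\log M)\log\log M)$ sweeps, any relative accuracy $\varepsilon$ is reached in $O(\log\log(4/\varepsilon))$ ordinary iterations.*

*Proof.* Scale $f$ so that $h^*=1$, and write $f-p=u+q$, where $u=u_{L^*}$. Then $s_iq(x_i)\le\varepsilon$ for $0\le i\le n$. The equation $q[x_0,\dots,x_n]=0$ says that a positive combination of these numbers vanishes. By (a) and (c), the ratios of its weights are at most $M^C$, and so are the moduli of the Lagrange polynomials of $X$. With Markov's inequality, this gives $|q|,|q'|\le M^C\varepsilon$.

For $1\le j\le m$, let $y_j$ maximize $s_j(u+q)$ on $[x_{j-1},x_{j+1}]$. Then $\delta_j(y_j)\le M^C\varepsilon|y_j-x_j|$, and (15) gives
$$|y_j-x_j|\le M^C\varepsilon,\qquad\delta_j(y_j)\le M^C\varepsilon^2.$$
For large $C_2$ the $y_j$ are distinct interior points, and hence are all the turning points.

Let $u+\tilde q$ be the new error function and $\eta$ its level. On the new points, $s_i\tilde q(y_i)=\delta_i(y_i)-(1-\eta)$. Hence $1-\eta$ is a weighted mean of the numbers $\delta_i(y_i)$, and interpolation gives $|\tilde q|\le M^C\varepsilon^2$. The last assertion follows by applying Theorem 7 with tolerance $\frac12M^{-C_2}$. ∎

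## 6. Discussion of the theorems

Theorems 1 to 3 describe the path that the algorithm follows. The existence statement is a case of Karlin's (1963) oscillation theorem, and for $f=x^n$ the path is a family of Zolotarev polynomials. Interlacing of alternation points with Chebyshev extrema is classical (Rowland, 1969). Monotone dependence of alternation points on a parameter has been used in another problem by Dragnev, Legg and Orive (2021). What we need from these ideas is that the spacing (14) and the growth (15) hold with absolute constants along the whole path.

Theorem 4 is a quantitative counterpart of the fourth theorem of Curtis and Powell, which states that the mixed second derivatives of $\eta$ vanish at a stationary reference. The same decoupling appears in (20): a misplaced point affects the others only through $\delta_i(y_i)$, which is of second order at an interior extremum. The numbers $t_j$ can differ by a power of $n$, so an estimate in the plain maximum norm would lose such a power. The measure (17) loses only a logarithm, because of (10). Inequalities of that kind are familiar for quasi-metric kernels (Kalton and Verbitsky, 1999).

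Theorems 5 and 6 turn this local statement into a global one. The level $1/L$ may have to change very slowly in places, but the error function moves only a distance $O(\log n)$ in all. The rule of doubling and halving the step is standard in continuation methods (Allgower and Georg, 1990).

Theorem 7 is the principal result. The classical global analysis of exchange algorithms (Novodvorskii and Pinsker, 1951; Cheney, 1966) guarantees that an iteration removes a certain fraction of the gap $h^*-\eta$. That fraction is the least of $n+1$ weights whose sum is one, so it depends on $f$ and never exceeds $1/(n+1)$. The quadratic convergence results of Veidinger (1960) and of Curtis and Powell are local, with constants whose dependence on $f$ and $n$ is not controlled. General path-following on a grid of $N>n$ points has an iteration bound proportional to $\sqrt N$ (Renegar, 1988). Exchange algorithms are nevertheless used at degrees in the thousands (Pachón and Trefethen, 2009). We know of no earlier global bound for one that is polylogarithmic in the degree and uniform over this class of functions.

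For every $n\ge5$ the class contains:

- $e^{ax}$ for $a\ne0$;
- $\log(a+x)$ and $1/(a+x)$ for $a>1$;
- $(1+x)^\alpha$ for positive non-integral $\alpha$, and $(1+x)\log(1+x)$.

The bound (28) is uniform in $a$ and $\alpha$. The substitution $y=2x^2-1$ also brings in even functions such as $|x|$, $e^{-ax^2}$ and $1/(1+a^2x^2)$.

The results have three limits. They concern the algorithm of Section 3, and we have not proved (28) for the unmodified Remez iteration started from Chebyshev points. They do not cover functions whose $n$th derivative changes sign. Finally, they count exact sweeps, and we have neither evaluated the constants nor analysed rounding errors.
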